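# The Exact Local Minimax Risk of Heterogeneous Front-Door Effects, and the Overlap It Requires

Claude

*Autonomous unpublished manuscript*

## Abstract

Under front-door (FD) identification with a binary mediator, the heterogeneous effect is a product of two pathway effects. Jung (2025) proposed the *FD-DR-Learner* and the *FD-R-Learner* for this effect and bounded their errors under bounded overlap. We determine how far those bounds can be improved when the effect, and any chosen pathway functions, lie in Sobolev balls of order $s$ in $d$ dimensions. Around any smooth law, with overlap allowed to vanish, we compute the limit of $n^{2s/(2s+d)}$ times the local minimax risk. The limit is finite if and only if an explicit moment condition holds. This condition can hold when the FD pseudo-outcome has infinite variance. We exhibit such a law at which FD-DR, given the true nuisances and any linear smoother, misses the optimal rate by a power of $n$, as does the FD-R error bound. We also characterize when the FD-DR oracle cannot be improved, and give a learner that attains the exact constant adaptively under bounded overlap.

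**Keywords:** Front-door adjustment, Heterogeneous treatment effects, Minimax lower bounds, Pinsker constant, Weak overlap

## 1 Introduction

The front-door criterion (Pearl, 1995) identifies the effect of a confounded treatment $X$ on an outcome $Y$ through a mediator $Z$. When $Z$ is binary, the effect given covariates $C$ factors as $\tau(C)=b(C)\gamma(C)$. Here $b$ is the effect of $X$ on $Z$, and $\gamma$ averages the effects $g_0,g_1$ of $Z$ on $Y$ in the two arms. The FD-DR-Learner of Jung (2025) regresses a pseudo-outcome on $C$, and so exploits simplicity of $\tau$. The FD-R-Learner fits $b$, $g$ and $\gamma$, and so exploits simplicity of the pathways. That paper gives upper bounds under bounded overlap and suggests FD-R when overlap is weak.

Its seat-belt study shows why overlap is subtle here. In a group where nearly everyone buckles up under either law, the effect of belt use on fatality is hard to learn. But the law barely moves belt use in that group, so the poorly learned factor is multiplied by a small one. Neither existing bound captures the full benefit of this cancellation. Our results are as follows.

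1. **Exact risk.** We find the local minimax risk, including its constant (Thm. 1), and a closed form that is accurate up to an absolute factor (Thm. 2).
2. **Sharp overlap condition.** We replace bounded overlap by a necessary and sufficient condition for the classical rate (Cor. 1). An example satisfying it shows that both existing guarantees can be polynomially suboptimal (Thm. 5).
3. **FD-S-Learner.** A stacked learner attains the constant without knowing the smoothness classes (Thm. 3). An explicit inequality decides whether this improves on the FD-DR oracle (Thm. 4).

§2 sets up the problem, §3 gives the minimax risk, §4 the learner, and §5 the example. Proofs are in Section B.

### 1.1 Related works

For back-door effects, the DR- and R-learners are analyzed by Kennedy (2023) and Nie and Wager (2021). Minimax rates are given by Kennedy et al. (2024), and for global losses by Liu and Neykov (2026). Kim (2026) tracks a uniform overlap constant. Dorn (2025) treats vanishing propensities for average effects and outcome regression. These works do not give minimax constants for heterogeneous effects, and their estimands have no pathway factorization. The FD influence function appears in Fulcher et al. (2020).

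Exact constants begin with Pinsker (1980), and Efromovich and Pinsker (1996) treat heteroscedastic regression. With only $\tau$ constrained, our constant reduces to this classical one. The closest multivariate results concern Gaussian models. Matsuda (2022) obtains the exact adaptive constant for a vector of sequences in one ellipsoid. Juditsky and Nemirovski (2018) treat intersections of ellipsoids up to a logarithmic factor, and we use their form of semidefinite duality. Our problem has up to five nonlinearly linked constraints, whose geometry varies with the covariates, and noise whose variance need not be integrable.

We also borrow several techniques: priors on small cells (Golubev and Nussbaum, 1990), the van Trees route to Pinsker's bound (Belitser and Levit, 1995), adaptive dyadic partitions (Birman and Solomyak, 1980), weakly geometric blocks (Cavalier and Tsybakov, 2001), and sharp adaptation by aggregation (Nemirovski, 2000; Rigollet and Tsybakov, 2007).

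| | FD | Lower bound | Exact constant | Vanishing overlap |
|---|:-:|:-:|:-:|:-:|
| Kennedy et al. (2024); Liu and Neykov (2026) | ✗ | ✓ | ✗ | ✗ |
| Dorn (2025) | ✗ | ✓ | ✗ | ✓ |
| Efromovich and Pinsker (1996); Matsuda (2022) | ✗ | ✓ | ✓ | ✗ |
| Jung (2025) | ✓ | ✗ | ✗ | ✗ |
| **This paper** | ✓ | ✓ | ✓ | ✓ |

## 2 Problem Setup

The data are $n$ independent copies of $(C,X,Z,Y)$ with $X,Z\in\{0,1\}$. Suppressing the argument $C$, write

$$e_x=\Pr(X=x\mid C),\qquad q(z\mid x)=\Pr(Z=z\mid X=x,C),\qquad q_x=q(1\mid x).$$

Let $m_{zx}$ and $\sigma^2_{zx}$ be the mean and variance of $Y$ given $(Z=z,X=x,C)$, and let $\eta=(e,q,m)$. The pathway decomposition (Jung, 2025, Thm. 2) is

$$b=q_1-q_0,\qquad g_x=m_{1x}-m_{0x},\qquad \gamma=e_0g_0+e_1g_1,\qquad \tau=b\gamma .$$

Denote these five functions by $F_j$, $j\in\{\tau,b,\gamma,g_0,g_1\}$. Plain symbols, including $\mathbb E$ and $\mathrm{Var}$, refer to a fixed reference law $P_0$. A superscript or subscript $P$ refers to another law.

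For an integer $s\ge1$, let $|f|_s^2=\sum_{i_1,\dots,i_s}\int(\partial_{i_1}\cdots\partial_{i_s}f)^2$, and put

$$\theta=\frac d{2s+d},\qquad h=n^{-1/(2s+d)},\qquad r_n=n^{-2s/(2s+d)}=h^{2s}=\frac1{nh^d}.$$

**Assumptions for theoretical guarantees.**

- **(A1)** $C$ is uniform on $[0,1]^d$, and $Y\in[0,1]$.
- **(A2)** Under $P_0$, the functions $e_x,q_x,m_{zx},\sigma_{zx}^2$ are $C^\infty$ on $[0,1]^d$, and $\sigma^2_{zx}>0$. The closed set $N=\{c:\min_{x,z}e_xq(z\mid x)=0\}$ has measure zero.
- **(A3)** A set $J$ of indices containing $\tau$ is given, with budgets $L_j\in(0,\infty)$ for $j\in J$.
- **(A4)** The radius $\epsilon_n$ satisfies $r_n^{1/2}\ll\epsilon_n\ll r_n^{1/4}$.

Let $\mathcal P_n$ be the set of laws satisfying (A1) and

$$\Big|\frac{dP}{dP_0}-1\Big|\le\epsilon_n,\qquad |F_j^P|_s^2\le|F_j|_s^2+L_j^2\quad(j\in J).$$

The local minimax risk is

$$\mathfrak R_n=\inf_{\hat\tau}\sup_{P\in\mathcal P_n}\mathbb E_P\|\hat\tau-\tau^P\|_2^2 .$$

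Every law in $\mathcal P_n$ arises from the FD graph, by taking the hidden confounder to be a copy of $(C,X)$. The Sobolev balls play the role of the classes $\mathcal T,\mathcal B,\Gamma,\mathcal Q$ in Jung (2025). Bounded overlap is the special case $N=\emptyset$. Condition (A4) is the quasi-oracle regime: the nuisances are known too coarsely for a plug-in, but well enough that products of their errors are negligible.

### 2.1 Preliminaries: Pathway Scores

Define

$$\psi_b=\frac{2X-1}{e_X}(Z-q_X),\qquad \psi_{g_x}=\frac{\mathbb I(X=x)(2Z-1)}{e_x\,q(Z\mid x)}(Y-m_{Zx}),$$

$$\psi_\gamma=e_0\psi_{g_0}+e_1\psi_{g_1}+(g_1-g_0)(X-e_1),\qquad \psi_\tau=\gamma\psi_b+b\psi_\gamma .$$

Arrange the indices in a tree. The root $\tau$ has children $b$ and $\gamma$, and $\gamma$ has children $g_0$ and $g_1$. Let $A_j$ be the set of non-root nodes in the subtree of $j$. The sensitivities of $\tau$ to the nodes are

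$$\alpha_\tau=1,\qquad\alpha_b=\gamma,\qquad\alpha_\gamma=b,\qquad\alpha_{g_x}=be_x .$$

Each non-root node carries one noise source: $\xi_b=\gamma\psi_b$, $\xi_{g_x}=be_x\psi_{g_x}$ and $\xi_\gamma=b(g_1-g_0)(X-e_1)$. By construction,

$$\alpha_j\psi_j=\sum_{i\in A_j}\xi_i. \tag{1}$$

The conditional variances $W_i=\mathrm{Var}(\xi_i\mid C)$ are

$$W_b=\gamma^2\sum_x\frac{q_x(1-q_x)}{e_x},\qquad W_{g_x}=b^2e_x\sum_z\frac{\sigma_{zx}^2}{q(z\mid x)},\qquad W_\gamma=b^2(g_1-g_0)^2e_0e_1 .$$

Write $W=\sum_iW_i$.

**Lemma 1 (Pathway Scores).**

(i) The $\xi_i$ are centered and uncorrelated given $C$. The FD-DR pseudo-outcome equals $\tau+\psi_\tau$, so its conditional variance is $W$.

(ii) Suppose $P$ satisfies (A1) and $|dP/dP_0-1|\le\epsilon\le1/2$. Then, for an absolute constant $K$,

$$|F_j^P-F_j|\le K\epsilon,\qquad \big|\mathbb E_P[\psi_j\mid C]-(F_j^P-F_j)\big|\le K\epsilon^2 .$$

## 3 Exact Minimax Risk

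A smooth pathway has small high-frequency coefficients. At those frequencies its score has nearly zero mean, so it can serve as a control variate for the pseudo-outcome. The following constant measures the best use of this fact.

Let $w_d$ be the volume of the unit ball divided by $(2\pi)^d$, and let $\lambda(t)=(t/w_d)^{2s/d}$.

**Definition 1 (FD Efficiency Constant).** For $\nu\in[0,\infty)^J$ and $c\notin N$, let

$$\Phi(c,\nu)=\min_{\sum_jz_j^2\le1}\mathrm{Var}\Big(\psi_\tau-\sum_{j\in J}\sqrt{\nu_j}\,z_j\psi_j\ \Big|\ C=c\Big).$$

Define

$$\mathsf P=\inf_{\nu}\Big\{\sum_{j\in J}\nu_jL_j^2+\int_{[0,1]^d}\int_0^\infty\Phi\big(c,\lambda(t)\nu\big)\,dt\,dc\Big\}\in[0,\infty].$$

**Theorem 1 (Exact Local Minimax Risk).** Under (A1)–(A4), $\displaystyle\lim_{n\to\infty}\mathfrak R_n/r_n=\mathsf P$.

The constant has a closed form up to a factor that is free of the overlap and the budgets. Let $\kappa=\theta^{-\theta}\{w_ds/(s+d)\}^{1-\theta}$ be Pinsker's constant.

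**Theorem 2 (Tight Stage Decomposition).** Let

$$\Lambda_i=\min\{|\alpha_j|L_j:\ j\in J,\ i\in A_j\},\qquad \mathsf I=\mathbb E\sum_iW_i\Lambda_i^{d/s}.$$

Then

$$\kappa\,\mathsf I^{1-\theta}\le\mathsf P\le|J|^{2\theta}\kappa\,\mathsf I^{1-\theta}.$$

Thus, at each covariate value, each noise source is charged only for the simplest function that it passes through on its way to $\tau$.

**Corollary 1 (Sharp Overlap Condition).** Suppose $J$ contains all five indices. Then $\mathfrak R_n=O(r_n)$ if and only if

$$\sum_x\mathbb E\Big[\,|\gamma|^{2+d/s}\,\frac{q_x(1-q_x)}{e_x}+|b|^{2+d/s}\,\frac{e_x^{1+d/s}}{q_x(1-q_x)}\Big]<\infty. \tag{2}$$

For $J=\{\tau\}$, the necessary and sufficient condition is $\mathbb EW<\infty$, which is (2) with each $d/s$ deleted.

Pathway smoothness therefore supplies $d/s$ extra powers of the sensitivities to offset small propensities. The two kinds of overlap failure can also cancel. If $e_x\asymp q_x(1-q_x)$ in each arm, then (2) holds however fast these probabilities vanish.

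## 4 FD-S-Learner

The estimator behind Thm. 1 uses $P_0$, $s$, $J$ and the budgets. Under bounded overlap none of these is needed. We smooth each pathway pseudo-outcome, and then regress the FD-DR pseudo-outcome on the results.

Let $(\lambda_k,\phi_k)$ be the eigenpairs of the form $|f|_s^2$ on $H^s((0,1)^d)$, in increasing order and orthonormal in $L_2$. For a cube $Q$, let $\phi_{Q,k}$ be $\phi_k$ rescaled to $Q$ with unit norm. Split the indices into *blocks* $[k_l,k_{l+1})$, where $k_1=1$ and $k_{l+1}=k_l+\lceil k_l/\log n\rceil$. Write $\mathbb P_{\mathcal D}$ for an average over the sample $\mathcal D$.

**Definition 2 (FD-S-Learner).** Split the data into $\mathcal D_1,\mathcal D_2,\mathcal D_3$ with $|\mathcal D_1|=|\mathcal D_3|=\lceil n/\log n\rceil$.

1. Fit $\hat\eta$ on $\mathcal D_1$. Substitute it for $\eta$ to obtain $\hat F_j$ and $\hat\psi_j$.
2. Form the features
$$\sum_{k\in B}\big\{\langle\hat F_j,\phi_{Q,k}\rangle+\mathbb P_{\mathcal D_2}[\hat\psi_j\phi_{Q,k}]\big\}\phi_{Q,k}.$$
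Do this for all five $j$, all orders $s\le\log n$, all grid cubes $Q$ of side $1/M$ with $M\le\log n$, and all blocks $B$ that start at or below $n$.
3. With $(f_l)$ an orthonormal basis of the span of the features, return
$$\hat\tau_{\rm S}=\sum_l\mathbb P_{\mathcal D_3}[(\hat F_\tau+\hat\psi_\tau)f_l]\,f_l .$$

**Theorem 3 (Error Analysis of FD-S-Learner).** Assume (A1)–(A3), $N=\emptyset$, and only that $\epsilon_n\to0$. Suppose the fitted probabilities are bounded away from $0$ and $1$, and $\hat m\in[0,1]$. Suppose that, uniformly over some $\mathcal P_n'\subseteq\mathcal P_n$,

$$\mathbb E_P\|\hat\eta-\eta^P\|_4^4=o(r_n),\qquad\mathbb E_P\|\hat\eta-\eta^P\|_\infty=o(1).$$

Then $\sup_{P\in\mathcal P_n'}\mathbb E_P\|\hat\tau_{\rm S}-\tau^P\|_2^2\le(\mathsf P+o(1))r_n$.

For example, let $\mathcal P_n'$ require $\eta^P-\eta$ to lie in the unit Hölder ball of order $s/2$. Clipped local polynomial fits then satisfy both conditions. The lower bound of Thm. 1 holds on this subclass whenever $\epsilon_n\gg r_n^{1/2}$ (see §B.2). So $\mathsf P$ remains the exact constant there even if the neighborhood shrinks arbitrarily slowly.

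### 4.1 Comparison with FD-DR-Learner and FD-R-Learner

**FD-DR-Learner.** For $J=\{\tau\}$, Thm. 2 gives the constant

$$\mathsf P_{\rm DR}=\kappa L_\tau^{2\theta}(\mathbb EW)^{1-\theta}.$$

This is the oracle benchmark for FD-DR. It is attained by linear smoothing of the pseudo-outcome alone, and $\mathsf P\le\mathsf P_{\rm DR}$ for every $J$.

**Theorem 4 (When the FD-DR Oracle Is Optimal).** Suppose $0<\mathbb EW<\infty$. Let $\beta_j=\mathrm{Cov}(\psi_j,\psi_\tau\mid C)/W$, with $\beta_j=0$ where $W=0$. Then $\mathsf P=\mathsf P_{\rm DR}$ if and only if

$$L_j^2\,\mathbb EW\ge L_\tau^2\,\mathbb E[W\beta_j^2]\qquad\text{for all }j\in J. \tag{3}$$

If the reference functions are constant in $c$, (3) reads

$$\frac{|\alpha_j|L_j}{L_\tau}\ \ge\ \frac{\sum_{i\in A_j}W_i}{W}.$$

Each pathway's share of the roughness must be at least its share of the variance.

**FD-R-Learner.** The stage bound of Jung (2025, Thm. 3) adds the unweighted errors for $b$, $g$ and $\gamma$. Thm. 2 shows what a tight version requires: pointwise weights $\alpha_j$, and a minimum along each path of the tree.

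**Practitioner Guidance.** Overlap diagnostics alone cannot decide between the learners. Variance shares are at most one, so if $|\alpha_j|L_j\ge L_\tau$ everywhere, the FD-DR oracle is optimal however large $\mathbb EW$ is. Pathway information helps when the noisy pathway is also the smooth one. Under the conditions of Thm. 3, FD-S realizes this gain automatically.

## 5 Example: A Polynomial Gap

Let $P_0$ be given by

$$e_1=\tfrac12,\qquad q_0=\tfrac14c_1^{2s+4},\qquad q_1=q_0+\tfrac14c_1^{s+1},\qquad Y\mid Z,X,C\sim\mathrm{Bernoulli}\big(\tfrac{1+Z}3\big).$$

Let $J$ contain all five indices, with any budgets, and let $\epsilon_n=r_n^{1/3}$.

**Theorem 5 (Polynomial Suboptimality).** For every $s,d\ge1$, the following hold with $\delta=(1-\theta)^2/(7s+14)$.

(i) $\mathfrak R_n\sim\mathsf Pr_n$ with $0<\mathsf P<\infty$, although $\mathbb EW=\infty$.

(ii) Let $D_i^P$ be the FD-DR pseudo-outcomes computed with the true nuisances of $P$. Let $\hat\tau=w_0+\sum_iw_iD_i^P$, where the functions $w_i\in L_2$ may depend on $P_0$ and $C_1,\dots,C_n$. Then
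$$\sup_{P\in\mathcal P_n}\mathbb E_P\|\hat\tau-\tau^P\|_2^2\gtrsim n^\delta r_n.$$

(iii) Every estimator $\hat g_0$ satisfies $\sup_{P\in\mathcal P_n}\mathbb E_P\|\hat g_0-g_0^P\|_2^2\gtrsim n^\delta r_n$.

Part (ii) covers ridge, spline, series and local polynomial final stages, including spatially varying bandwidths and variance weights based on $P_0$. The FD-R stage bound dominates a constant multiple of $\|\hat g_0-g_0^P\|_2^2$. By (iii), that bound is polynomially above the minimax risk for every choice of stage learners.

## 6 Conclusion and Discussion

**Summary.** The local minimax risk for heterogeneous FD effects, divided by $r_n$, converges to $\mathsf P$. Condition (2) is exactly how far bounded overlap can be relaxed, and (3) is exactly when the FD-DR oracle leaves no room for improvement.

**Limitations & future work.** (i) *Vanishing overlap.* When $N\neq\emptyset$, our estimator uses $P_0$, and hence knows small probabilities up to relative error $\epsilon_n$. The adaptive result needs bounded overlap. (ii) *FD-R.* Thm. 5(iii) concerns its stated guarantee. A reweighted FD-R may do better than that guarantee. (iii) *Model.* We assume uniform covariates and a common integer order $s$, and we do not determine the rate when (2) fails.

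---

# Supplement

## A Preliminaries

We use three published results, along with Sion's minimax theorem, the Bramble–Hilbert lemma and Assouad's lemma.

**Weyl's law** (Métivier, 1977; Birman and Solomyak, 1980). Relative to $L_2$, the form $|f|_s^2$ has discrete spectrum $(\lambda_k)$ on $H^s((0,1)^d)$ and $(\lambda_k^0)$ on $H_0^s((0,1)^d)$. Both sequences are asymptotic to $\lambda(k)$. By the spectral theorem and scaling, for the grid of side $1/M$,

$$|f|_s^2=\sum_Q\sum_kM^{2s}\lambda_k\langle f,\phi_{Q,k}\rangle^2. \tag{4}$$

**Van Trees inequality** (Gill and Levit, 1995). Consider a smooth parametric model with information matrix $I(\vartheta)$, and a smooth compactly supported prior with information matrix $I_\pi$. Every estimator of $a^\top\vartheta$ has Bayes squared error at least $a^\top(\mathbb E_\pi I(\vartheta)+I_\pi)^{-1}a$.

**Lagrange duality** (Luenberger, 1969, §8.6). Maximize a concave function over a convex set, subject to finitely many linear inequalities that some point satisfies strictly. If the value is finite, it equals the supremum of the Lagrangian for some nonnegative multipliers.

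We also need two elementary identities. With $\omega=2s^2w_d/\{(s+d)(2s+d)\}$,

$$\int_0^\infty\big(1-\sqrt{y\lambda(t)}\big)_+^2dt=\omega y^{-d/(2s)},\qquad\inf_{y>0}\{yA+\omega y^{-d/(2s)}B\}=\kappa A^\theta B^{1-\theta}. \tag{5}$$

The first is direct integration, and the second is the weighted AM–GM inequality. Below, $K$ is a constant that may change between lines, and $\Delta_j=F_j^P-F_j$.

## B Proofs

### B.1 Proof of Lemma 1

(i) The variables $X-e_1$, $\psi_b$ and $\psi_{g_x}$ are centered given $C$, $(X,C)$ and $(Z,X,C)$ respectively. Also $\psi_{g_0}\psi_{g_1}=0$. Hence all four are uncorrelated given $C$.

With $r(z)=\sum_xe_xm_{zx}$, the FD-DR pseudo-outcome is

$$\frac{q(Z\mid1)-q(Z\mid0)}{q(Z\mid X)}(Y-m_{ZX})+\frac{2X-1}{e_X}\{r(Z)-\mathbb E[r(Z)\mid X,C]\}+\sum_zm_{zX}\{q(z\mid1)-q(z\mid0)\}.$$

We have $q(z\mid1)-q(z\mid0)=(2z-1)b$ and $r(1)-r(0)=\gamma$. So the three terms equal $\xi_{g_0}+\xi_{g_1}$, $\xi_b$ and $bg_X=\tau+\xi_\gamma$.

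(ii) The ratios $e_x^P/e_x$ and $q^P(z\mid x)/q(z\mid x)$ are $1+O(\epsilon)$, and $m^P-m=O(\epsilon)$. Moreover,

$$\mathbb E_P[\psi_b\mid C]=\sum_x(2x-1)\frac{e_x^P}{e_x}(q_x^P-q_x),\qquad \mathbb E_P[\psi_{g_x}\mid C]=\sum_z(2z-1)\frac{e_x^Pq^P(z\mid x)}{e_xq(z\mid x)}(m_{zx}^P-m_{zx}). \tag{6}$$

This proves the claim for $b$ and $g_x$. Next, $\mathbb E_P[X-e_1\mid C]=e_1^P-e_1$. The functions $\gamma$ and $\tau$ are polynomials in $(b,g_0,g_1,e_1)$, and their scores are given by the chain rule. Taylor expansion completes the proof. ∎

### B.2 Proof of Theorem 1: Lower Bound

Assume $\mathsf P>0$ and fix $\mathsf P'\in(0,\mathsf P)$.

**Step 1: duality.** Off $N$, let $\zeta\in\mathbb R^4$ collect $\psi_b,\psi_{g_0},\psi_{g_1},X-e_1$, each divided by its conditional standard deviation. Then $\mathbb E[\zeta\zeta^\top\mid C]=I$ and $\psi_j=a_j(C)^\top\zeta$, where $a_j$ is smooth off $N$.

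For a matrix $S\succeq0$, define

$$B(a,S)=a^\top S(I+S)^{-1}a=\min_{|w|\le|a|}\{|w|^2+(a-w)^\top S(a-w)\}.$$

The minimum is attained at $w=(I+S)^{-1}Sa$, and $B$ is concave in $S$. Let $A$ have columns $\sqrt{\nu_j}a_j$. Sion's theorem gives

$$\sup_{S\succeq0}\Big\{B(a_\tau,S)-\sum_j\nu_ja_j^\top Sa_j\Big\}=\min\{|w|^2:(a_\tau-w)(a_\tau-w)^\top\preceq AA^\top\}=\Phi(c,\nu). \tag{7}$$

The last equality holds because $vv^\top\preceq AA^\top$ if and only if $v=Az$ for some $|z|\le1$.

Let $\mathcal S$ be the convex cone of step functions $S(c,t)\succeq0$ supported on finitely many compact dyadic boxes in $((0,1)^d\setminus N)\times(0,\infty)$. For fixed $\nu$, put

$$G(S;c,t)=B(a_\tau,S)-\lambda(t)\sum_j\nu_ja_j^\top Sa_j.$$

Then $\sup_{\mathcal S}\iint G=\iint\Phi(c,\lambda(t)\nu)$. To see this, take a dense sequence $S_1=0,S_2,\dots$ of positive semidefinite matrices. On a finite union of boxes, uniform continuity lets step functions approximate $\iint\max_{i\le l}G(S_i;c,t)$. Now let $l$ and the union grow, and use (7) with monotone convergence.

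Maximize $\iint B(a_\tau,S)$ over $\mathcal S$ subject to $\iint\lambda(t)a_j^\top Sa_j\le L_j^2$ for $j\in J$. The point $S=0$ is strictly feasible. By Lagrange duality the value is either infinite or at least $\mathsf P$. Shrinking a feasible point slightly gives $S\in\mathcal S$ with

$$\iint B(a_\tau,S)>\mathsf P',\qquad\iint\lambda(t)\,a_j^\top Sa_j<L_j^2\quad(j\in J). \tag{8}$$

**Step 2: a prior.** Fix a large $R$. Take the grid cubes $T$ of side $Rh$ that lie in the spatial support of $S$, with centers $c_T$. Put $S_{Tk}=S(c_T,k/R^d)$. This is nonzero only for finitely many $k$, all of order $R^d$.

For these $k$, choose orthonormal $\varphi_k\in C_c^\infty((0,1)^d)$ with $|\varphi_k|_s^2\le\lambda_k^0+1$. They are obtained by approximating the $H_0^s$ eigenfunctions and applying Gram–Schmidt. Let $\varphi_{Tk}$ be their unit-norm rescalings to $T$.

Fix $\delta>0$. Smoothly truncating and rescaling a Gaussian gives a smooth, symmetric, compactly supported density with variance $1$ and information at most $1+\delta$. Draw all coordinates of the vectors $\vartheta_{Tk}\in\mathbb R^4$ independently from it. Set

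$$u=n^{-1/2}\sum_{T,k}\varphi_{Tk}S_{Tk}^{1/2}\vartheta_{Tk},\qquad\frac{dP_\vartheta}{dP_0}=1+u(C)^\top\zeta .$$

Derivatives of $u$ of order $i\le s$ are $O(h^{s-i})$, uniformly in $\vartheta$. The vector $\zeta$ is conditionally centered, and is bounded on the support of $u$. So $P_\vartheta$ satisfies (A1), and its likelihood ratio is within $O(h^s)=o(\epsilon_n)$ of one.

**Step 3: the budgets.** The conditional probabilities of $\{X=x,Z=z\}$, and the conditional means of $Y\,\mathbb I(X=x,Z=z)$, are affine in $u(c)$ with smooth coefficients. Hence $\Delta_j(c)=H_j(c,u(c))$ for a smooth $H_j$ with $H_j(c,0)=0$. By Lemma 1, $\partial_uH_j(c,0)=a_j(c)$. On $T$, the chain rule gives

$$\Delta_j=a_j(c_T)^\top u+O(h^{s+1}),\qquad\nabla^s\Delta_j=\nabla^s\{a_j(c_T)^\top u\}+O(h). \tag{9}$$

Since $n^{-1}h^{-2s}=h^d$, the prior mean of $|\Delta_j|_s^2$ is at most

$$h^d\sum_{T,k}R^{-2s}(\lambda_k^0+1)\,a_j(c_T)^\top S_{Tk}a_j(c_T)+O(h).$$

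By Weyl's law, this Riemann sum tends to $\iint\lambda a_j^\top Sa_j$ as $n\to\infty$ and then $R\to\infty$. By (8), its limit superior in $n$ is below $L_j^2$ for large $R$.

The cubes contribute independent terms of size $O(h^d)$ to $|\Delta_j|_s^2$, so its variance tends to zero. Integration by parts shows that the cross term in $|F_j+\Delta_j|_s^2$ is $O(\|\Delta_j\|_\infty)=o(1)$. Hence $P_\vartheta\in\mathcal P_n$ with prior probability tending to one.

**Step 4: the Bayes risk.** The information in the sample is at most $1+o(1)$ times the block-diagonal matrix with blocks $S_{Tk}$. By van Trees, for large $n$, every estimator of $n^{-1/2}a_\tau(c_T)^\top S_{Tk}^{1/2}\vartheta_{Tk}$ has Bayes squared error at least

$$\frac{B(a_\tau(c_T),S_{Tk})}{(1+\delta)n}.$$

By (9) and Bessel's inequality, the Bayes risk for $\tau^P$ is at least

$$r_n\Big\{\frac{h^d}{1+\delta}\sum_{T,k}B(a_\tau(c_T),S_{Tk})-o(1)\Big\}.$$

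By (8), this exceeds $\mathsf P'r_n$ for large $R$, small $\delta$ and large $n$.

Finally, clip any estimator to $\tau\pm Kh^s$, a band containing every $\tau^{P_\vartheta}$. This does not increase its loss under any $P_\vartheta$, and it makes the loss $O(r_n)$. The event $P_\vartheta\notin\mathcal P_n$ therefore contributes $o(r_n)$. Thus $\liminf\mathfrak R_n/r_n\ge\mathsf P'$. ∎

From (A4), this proof used only $\epsilon_n\gg r_n^{1/2}$. The differences $\eta^{P_\vartheta}-\eta$ are bounded in $C^s$ and tend to zero uniformly, so they tend to zero in the Hölder norm of order $s/2$. This justifies the remark after Thm. 3.

### B.3 Proof of Theorem 1: Upper Bound

Assume $\mathsf P<\infty$. Then $\mathsf I<\infty$ by Thm. 2, whose proof does not use Thm. 1. We first treat the region where overlap fails.

**Lemma B.1.** Let $a\in C^\infty([0,1]^d)$, and let $\psi$ be a fixed function of one observation, with $v=\mathbb E[\psi^2\mid C]$. Suppose each $P\in\mathcal P_n$ has a function $f^P$ such that

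$$|f^P|_s\le K,\qquad|f^P|\le K\epsilon_n,\qquad|\mathbb E_P[\psi\mid C]-f^P|\le K\epsilon_n^2.$$

For every finite union $U$ of dyadic cubes and every $\delta\in(0,1)$, some estimator satisfies

$$\sup_{P\in\mathcal P_n}\mathbb E_P\int_Ua^2(\hat f-f^P)^2\le K'r_n\Big\{\delta^2+\delta^{-d/s}\int_U|a|^{2+d/s}v+o(1)\Big\},$$

where $K'$ does not depend on $U$ or $\delta$.

*Proof.* Write $\bar a_Q=\sup_Q|a|$. Subdivide the cubes of $U$ dyadically, stopping at a cube $Q$ of side $\ell$ as soon as $\bar a_Q\ell^s\le\delta h^s$. Choose $K_0\ge1$ so that, on every cube of side $2\ell$, the function $a$ is within $K_0\ell^s/8$ of a polynomial of degree below $s$.

*Case 1: $\bar a_Q\le K_0\ell^s$.* Then $\bar a_Q^2\le K_0h^s$. Set $\hat f=0$ on $Q$. The cost is $O(h^s\epsilon_n^2)|Q|$, which is $o(r_n)|Q|$ by (A4).

*Case 2: $\bar a_Q>K_0\ell^s$.* Then $\ell^{2s}\le h^s$, so for large $n$ the cube $Q$ has a parent $Q^+$ at which we did not stop. On $Q^+$, the function $a$ is within $\bar a_Q/8$ of a polynomial of degree below $s$. By equivalence of norms on polynomials, $\bar a_{Q^+}\le K\bar a_Q$, and that polynomial has gradient at most $K\bar a_Q/\ell$ on $Q$. Consequently,

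$$\ell^{-d}\le K(\bar a_Q/\delta)^{d/s}h^{-d},\qquad|a|\ge\bar a_Q/2\ \text{ on a cube }Q'\subseteq Q\text{ of side }\ell/K. \tag{10}$$

Let $(p_l)$ be an $L_2(Q')$-orthonormal basis of the polynomials of degree below $s$. Then $|p_l|\le K\ell^{-d/2}$ on $Q$. With $\mathbb P_n$ the sample average, set

$$\hat f=\sum_l\mathbb P_n[\psi\,p_l\mathbb I_{Q'}]\,p_l\quad\text{on }Q.$$

The map $f\mapsto\sum_l\langle f,p_l\mathbb I_{Q'}\rangle p_l$ is uniformly bounded on $L_2(Q)$ and reproduces these polynomials. By Bramble–Hilbert, the integrated squared bias is at most $K(\ell^{2s}|f^P|_{s,Q}^2+\epsilon_n^4|Q|)$. The integrated variance is at most $Kn^{-1}\ell^{-d}\int_{Q'}v$.

Multiply both by $\bar a_Q^2$, and use the stopping rule and (10). The cost on $Q$ is at most

$$K\delta^2r_n|f^P|_{s,Q}^2+o(r_n)|Q|+K\delta^{-d/s}r_n\int_{Q'}|a|^{2+d/s}v.$$

Summing over $Q$ proves the lemma. ∎

**Near $N$.** For $j\in J$, let $\mathrm{ch}(j)$ be the members of $J$ whose nearest strict ancestor in $J$ is $j$. For $i\in\mathrm{ch}(j)$ we have $\alpha_i=\alpha_j\alpha_{ij}$, where $\alpha_{ij}\in\{\gamma,b,e_x,be_x\}$ is smooth and $|\alpha_{ij}|\le1$. Put

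$$\tilde\psi_j=\psi_j-\sum_{i\in\mathrm{ch}(j)}\alpha_{ij}\psi_i,\qquad f_j^P=\Delta_j-\sum_{i\in\mathrm{ch}(j)}\alpha_{ij}\Delta_i .$$

Telescoping gives $\Delta_\tau=\sum_{j\in J}\alpha_jf_j^P$. The $\Delta_j$ with $j\in J$ are bounded in $H^s$. Together with Lemma 1, this shows that $(\tilde\psi_j,f_j^P)$ satisfies the hypotheses of Lemma B.1.

By (1), $\alpha_j\tilde\psi_j$ is the sum of those $\xi_i$ for which $j$ is the lowest node of $J$ with $i\in A_j$. For these $i$ we have $\Lambda_i\ge|\alpha_j|\min_lL_l$. Therefore

$$\int|\alpha_j|^{2+d/s}\,\mathbb E[\tilde\psi_j^2\mid C]\le K\mathsf I<\infty .$$

Let $U$ be the union of the closed dyadic cubes of a given level that meet $N$. Since $N$ is closed and null, $|U|\to0$ as the level grows. Given $\varepsilon>0$, apply Lemma B.1 with $a=\alpha_j$, choosing first $\delta$ and then the level. The estimator $\tau+\sum_j\alpha_j\hat f_j$ then has risk at most $\varepsilon r_n$ on $U$ for large $n$.

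**Away from $N$.** The remaining closed cubes form a compact set $E$ disjoint from $N$. The function $\Phi$ is continuous for $c\in E$, is nonincreasing in each $\nu_j$, and vanishes when $\nu_\tau\ge1$. Choose $\nu$ with $\nu_\tau>0$ whose objective in Def. 1 is at most $\mathsf P+\varepsilon$.

Refine to a grid of side $1/M$ with centers $c_Q$, and fix an integer $k_0$. Let $k^-$ be the first index in the block of $k$, so that $k^-\le k\le k^-(1+1/\log n)$. Put $\mu_k=r_nM^{2s}\lambda_{k^-}$. For $Q\subseteq E$, estimate $\langle\tau^P,\phi_{Q,k}\rangle$ by

$$\hat t_{Qk}=y_{\tau Qk}-\sum_{j\in J}u_{jQk}\,y_{jQk},\qquad y_{jQk}=\langle F_j,\phi_{Q,k}\rangle+\mathbb P_n[\psi_j\phi_{Q,k}]. \tag{11}$$

The weights are chosen as follows.

- If $k\le k_0$, all weights are zero.
- If $k>k_0$ and $\mu_k\nu_\tau<1$, then $u_{jQk}=\sqrt{\mu_k\nu_j}\,z_j$, where $z$ attains $\Phi(c_Q,\mu_k\nu)$.
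- Otherwise $u_{\tau Qk}=1$ and the other weights are zero, so $\hat t_{Qk}=0$.

The weights are bounded by a constant depending only on $\nu$. For $k>k_0$ and any reals $x_j$, Cauchy–Schwarz gives

$$\Big(\sum_ju_{jQk}x_j\Big)^2\le\mu_k\sum_j\nu_jx_j^2 .$$

*Bias.* By Lemma 1, the bias of $\hat t_{Qk}$ is $-\sum_ju_{jQk}\langle F_j^P,\phi_{Q,k}\rangle$, up to a sequence of $\ell_2$ norm $O(\epsilon_n^2)=o(r_n^{1/2})$. The squared norm of the main term is at most

$$r_n\sum_j\nu_j\,\mathrm{tail}(F_j^P),\qquad \mathrm{tail}(f)=\sum_{\text{all }Q}\ \sum_{k>k_0}M^{2s}\lambda_k\langle f,\phi_{Q,k}\rangle^2 .$$

The finitely many coefficients of $F_j^P$ with $k\le k_0$ are within $O(\epsilon_n)$ of those of $F_j$. So (4) and the budget constraint give

$$\mathrm{tail}(F_j^P)\le L_j^2+\mathrm{tail}(F_j)+o(1).$$

For fixed $M$, $\mathrm{tail}(F_j)\to0$ as $k_0\to\infty$.

*Variance.* The terms with $k\le k_0$ contribute $O(1/n)=o(r_n)$. The conditional covariances of the scores are Lipschitz on $E$. Hence each other nonzero term has variance at most

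$$n^{-1}(1+\epsilon_n)\{\Phi(c_Q,\mu_k\nu)+K/M\}.$$

By Weyl's law there are at most $Kh^{-d}$ such terms for large $n$, with $K$ free of $M$. Also $\mu_k\to\lambda(t)$ when $k=\lceil t(Mh)^{-d}\rceil$. By bounded convergence, the total variance is at most

$$r_n\Big\{\sum_{Q\subseteq E}|Q|\int_0^\infty\Phi(c_Q,\lambda(t)\nu)\,dt+K/M+o(1)\Big\}.$$

Choose $M$ large and then $k_0$ large. By Parseval's identity, the risk on $E$ is at most $(\mathsf P+2\varepsilon)r_n$ for large $n$. Adding the risk on $U$ and letting $\varepsilon\to0$ completes the proof. ∎

### B.4 Proof of Theorem 2

*Lower bound.* Fix $\nu$ and put $y=\sum_j\nu_jL_j^2$. Write $\lambda=\lambda(t)$. If $W_i>0$, then $\alpha_j\ne0$ whenever $i\in A_j$. By (1), the coefficient of $\xi_i$ in the orthogonal expansion of $\sum_j\sqrt{\lambda\nu_j}z_j\psi_j$ is

$$\sum_{j\in J:\,i\in A_j}\frac{\sqrt{\lambda\nu_j}\,z_j}{\alpha_j}.$$

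By Cauchy–Schwarz, its absolute value is at most $\sqrt{\lambda y}/\Lambda_i$. Hence

$$\Phi(c,\lambda\nu)\ge\sum_{i:\,W_i>0}W_i\big(1-\sqrt{\lambda y}/\Lambda_i\big)_+^2. \tag{12}$$

By (5), the objective in Def. 1 is at least $y+\omega y^{-d/(2s)}\mathsf I\ge\kappa\mathsf I^{1-\theta}$.

*Upper bound.* Fix $y>0$ and take $\nu_j=|J|y/L_j^2$. Let $p_j=\min\{1,\sqrt{\lambda y}/(|\alpha_j|L_j)\}$, with $p_j=1$ if $\alpha_j=0$. Let $p_j'=(p_j-\max_lp_l)_+$, where $l$ ranges over the strict ancestors of $j$ in $J$ and an empty maximum is zero. Along each path these increments telescope:

$$\sum_{j\in J:\,i\in A_j}p_j'=\min\{1,\sqrt{\lambda y}/\Lambda_i\}.$$

The choice $z_j=p_j'\alpha_j/\sqrt{\lambda\nu_j}$ is feasible, since $z_j^2\le1/|J|$. By (1), its residual variance equals the right side of (12). Thus $\mathsf P\le|J|^2y+\omega y^{-d/(2s)}\mathsf I$. Minimize over $y$ using (5). ∎

### B.5 Proof of Corollary 1

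By Thms. 1 and 2, $\mathfrak R_n=O(r_n)$ if and only if $\mathsf I<\infty$. The variance $W_\gamma$ is bounded, and (A2) gives $W_{g_x}\asymp b^2e_x/\{q_x(1-q_x)\}$. With all five indices, $\Lambda_b\asymp|\gamma|$ and $\Lambda_{g_x}\asymp|b|e_x$. With $J=\{\tau\}$, every $\Lambda_i$ equals $L_\tau$. Substitution gives both claims. ∎

### B.6 Proof of Theorem 3

Identity (6) holds with $\hat\eta$ in place of $\eta$. Since the fitted denominators are bounded below,

$$\big|\hat F_j+\mathbb E_P[\hat\psi_j\mid C,\mathcal D_1]-F_j^P\big|\le K|\hat\eta-\eta^P|^2 .$$

This remainder has expected squared $L_2$ norm $o(r_n)$. The fitted scores are bounded, and

$$|\hat\psi_j-\psi_j|\le K(\|\hat\eta-\eta^P\|_\infty+\epsilon_n).$$

Let $\tilde\tau$ be the estimator with coefficients (11), taking $E=[0,1]^d$ and using $\hat F_j$, $\hat\psi_j$ and $\mathcal D_2$. The bias analysis of §B.3 applies with the remainder above. Each of the $O(h^{-d})$ variance bounds changes by $o(1/n)$ in expectation. So for every $\varepsilon>0$, some fixed $(\nu,M,k_0)$ gives $\tilde\tau$ risk at most $(\mathsf P+\varepsilon)r_n$ for large $n$.

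For large $n$, the first $k_0$ blocks are singletons. The weights in (11) are then constant on blocks, and only indices $k=O(n^\theta)$ are used. Thus $\tilde\tau$ lies in the span of the features. There are $O(\log^2n)$ blocks, so this span has dimension $O(\log^{d+4}n)$.

Given $\mathcal D_1$ and $\mathcal D_2$, each coefficient in step 3 has variance at most $K/|\mathcal D_3|$. The conditional mean of $\hat\tau_{\rm S}$ is the projection onto the span of the sum of $\tau^P$ and the remainder. By Pythagoras,

$$\mathbb E_P\|\hat\tau_{\rm S}-\tau^P\|_2^2\le\mathbb E_P\|\tilde\tau-\tau^P\|_2^2+o(r_n)+O(n^{-1}\log^{d+5}n).$$

The last term is $o(r_n)$, and $\varepsilon$ was arbitrary. ∎

### B.7 Proof of Theorem 4

*Sufficiency.* Fix $\nu$ and put $y(c)=\sum_j\nu_j\beta_j^2$. Projecting the residual in Def. 1 onto $\psi_\tau$ gives

$$\Phi(c,\lambda\nu)\ge W\big(1-\sqrt{\lambda y(c)}\big)_+^2 .$$

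Let $\bar y=\mathbb E[Wy]/\mathbb EW$. By (5) and Jensen's inequality, the integral in Def. 1 is at least $\omega\bar y^{-d/(2s)}\mathbb EW$. By (3), $\sum_j\nu_jL_j^2\ge\bar yL_\tau^2$. So (5) gives $\mathsf P\ge\mathsf P_{\rm DR}$.

*Necessity.* Suppose (3) fails for some $j$, necessarily $j\ne\tau$. Let $y>0$ be the optimal $\nu_\tau$ for $J=\{\tau\}$, and write $\mu=\sqrt{y\lambda(t)}$. The first-order condition for $y$ is

$$L_\tau^2=\frac{\mathbb EW}y\int_0^\infty\mu(1-\mu)_+\,dt .$$

Take $\nu_\tau=y$, $\nu_j=\varepsilon$, and all other multipliers zero. At a point with $\mu<1$, and for small $\varepsilon$, use $z_j=\beta_j\sqrt{\varepsilon/y}$ and $z_\tau=(1-z_j^2)^{1/2}$. The residual variance is

$$W(1-\mu)^2-\varepsilon\,W\beta_j^2\,\mu(1-\mu)/y+o(\varepsilon).$$

Increasing $\nu_j$ never increases $\Phi$, so Fatou's lemma applies to the decrease in the integral. That decrease, divided by $\varepsilon$, has limit inferior at least $L_\tau^2\,\mathbb E[W\beta_j^2]/\mathbb EW>L_j^2$. The added cost is only $\varepsilon L_j^2$. Hence $\mathsf P<\mathsf P_{\rm DR}$. ∎

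### B.8 Proof of Theorem 5

*Part (i).* Here $b=c_1^{s+1}/4$, $\gamma=1/3$ and $W_{g_0}\asymp c_1^{-2}$, so $\mathbb EW=\infty$. The only term of (2) that can be unbounded has order $c_1^{(s+1)d/s-2}$. It is integrable because $(s+1)d/s>1$. Since $\mathsf I>0$, Thms. 1 and 2 give the claim.

*Perturbations.* Put

$$\rho=r_n^{1/(7s+14)},\qquad\ell=(n\rho)^{-1/(2s+d)}=o(\rho),\qquad A^2=\frac{c_0}{n\rho^2},$$

where $c_0>0$ is small. Place $p\asymp\rho\ell^{-d}$ disjoint cubes of side $\ell$ in the strip $\rho\le c_1\le2\rho$. Let $\varphi_l$ be unit-norm rescalings of a fixed $C_c^\infty$ function to these cubes. For $v\in\{\pm1\}^p$, set $f_v=A\sum_lv_l\varphi_l$. Then

$$\|f_v\|_{H^s}^2\le Kc_0,\qquad\frac{\|f_v\|_\infty}{\rho^{s+1}}\le\frac{Kr_n^{1/2}}{\rho^{s+2}}=Kr_n^{5/14}=o(\epsilon_n),\qquad pA^2\asymp\ell^{2s}=n^\delta r_n .$$

Adding $f_v$ to $q_1$ changes only $(b,\tau)$ among the five functions, by $(f_v,f_v/3)$. Adding $f_v$ to $m_{10}$ changes only $(g_0,\gamma,\tau)$, by $(f_v,f_v/2,bf_v/2)$. For small $c_0$ and large $n$, both families lie in $\mathcal P_n$.

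*Part (ii).* Use the first family. The true pseudo-outcome has conditional mean $\tau+f_v/3$. By Lemma 1(i), its conditional variance on the strip is at least $W_{g_0}^P\ge\rho^{-2}/K$.

Condition on the covariates, and write

$$T_l=\sum_i\langle w_i,\varphi_l\rangle\varphi_l(C_i),\qquad n_l=\sum_i\varphi_l(C_i)^2 .$$

The conditional mean of $\langle\hat\tau-\tau^P,\varphi_l\rangle$ is affine in $v$, and the coefficient of $v_l$ is $A(T_l-1)/3$. By Cauchy–Schwarz, its conditional variance is at least $T_l^2/(K\rho^2n_l)$, read as zero if $n_l=0$. Averaged over uniform signs, its second moment is therefore at least a constant times

$$A^2(1-T_l)^2+\frac{T_l^2}{\rho^2n_l}\ \ge\ \frac1{A^{-2}+\rho^2n_l}.$$

Since $\mathbb En_l=n$, Jensen's inequality bounds the expectation of the right side below by $A^2/(1+c_0)$. Summing over $l$ with Bessel's inequality gives a risk of order at least $pA^2\asymp n^\delta r_n$.

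*Part (iii).* Use the second family. Flipping one sign changes the law of $Y$ only on the event $\{X=0,Z=1\}$. On the strip, this event has conditional probability $O(\rho^{2s+4})$. The Kullback–Leibler divergence between the two samples is thus $O(nA^2\rho^{2s+4})=o(1)$. Assouad's lemma (Tsybakov, 2009, Thm. 2.12) shows that every estimator of $v$ has worst-case expected Hamming error of order $p$. Hence every estimator of $g_0+f_v$ has worst-case risk of order at least $pA^2\asymp n^\delta r_n$. ∎
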